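\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ent}{\mathsf{H}}

\begin{document}

\title{The Price of Learning Primary-Secondary User Cooperation from Spectrum Sensing Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Secondary users (SUs) can enlarge the stability region of a primary user (PU) by spending power on its transmissions. When the system parameters are known, busy/idle sensing suffices to do this optimally. We ask what sensing achieves when the parameters of the PU are unknown, assuming one PU with Bernoulli arrivals, perfect sensing and backlogged SUs. We construct one policy that, everywhere in the interior of the stability region, attains the offline optimum of a given concave utility and keeps the expected PU backlog bounded. We then determine how large that backlog must become. Consider $N$ SUs that share a fixed total power equally, cannot spend energy before it accrues, and have lossy links of finitely many types in known proportions. Below an explicit arrival rate $\lambda_0$, the minimax peak expected backlog is $O(N)$. Strictly between $\lambda_0$ and the stability limit it is $\exp\exp(NR(\lambda)+O(\ln N))$, where $R(\lambda)>0$ is a rate-distortion function. If the SUs also overhear the acknowledgements of the PU, a backlog of $O(N^3)$ suffices. If only long-run average power is constrained, the worst-case price at a fixed distance from the stability limit is singly exponential, up to a logarithmic factor in the exponent.
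\end{abstract}

\section{Introduction}

In a cognitive radio network, \emph{secondary users} (SUs) transmit in the slots that a licensed \emph{primary user} (PU) leaves idle. By devoting part of their power to PU packets, they empty the PU queue more often, and both sides gain \cite{Simeone,Krikidis}.

Urgaonkar and Neely \cite{UN} gave an optimal dynamic cooperation policy for the case where the PU queue is stable without help. Chatzidiamantis, Matskani, Georgiadis, Koutsopoulos and Tassiulas \cite{CMGKT} removed this restriction. They described the enlarged stability region by a linear program, and proved that policies which see only whether the channel is busy achieve every SU rate vector achievable with knowledge of the PU backlog. Their policies are computed offline from the PU arrival rate and from the success probability that each SU provides at each power level. They proposed an online version as future work.

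These success probabilities describe reception at the primary receiver, so an SU that only senses the channel cannot measure them directly. Scheduling with unknown success probabilities has been studied in \cite{KSJS,SSM,FLW,LK}. In particular, for one queue with $K$ servers and traffic slack $\epsilon$, the worst-case increase in time-averaged backlog due to learning is of order $K/\epsilon$, up to a logarithm \cite{FLW}. In all these works the scheduler sees the outcome of each service attempt. Control with restricted observations of a queue has been considered in \cite{AN,MGK,SSM2}. We know of no earlier result on learning success probabilities from emptiness alone.

In this work we show that sensing remains sufficient in the long run, and we characterize the transient price. The price is measured by the peak expected PU backlog. Throughout, there is one PU with Bernoulli arrivals, sensing is perfect, and the SUs are backlogged. Our contributions are the following.
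\begin{enumerate}
\item We construct a sensing-only policy that knows neither the arrival rate nor any success probability of the PU. At every interior point of the stability region it attains the optimal concave utility of \cite{CMGKT} with bounded expected backlog. It never spends energy before that energy has accrued (Theorem~\ref{thm:list} and Corollary~\ref{cor:univ}).

\item Under such a battery constraint, and for any finite class of lossy instances with a common arrival rate, we bound the \emph{logarithm} of the minimax price from above and below by covering numbers. These count the static cooperation plans needed so that each instance is stabilized by one of them, with a small margin in either direction (Theorem~\ref{thm:cover}).

\item For $N$ battery-constrained SUs with equal shares of a fixed total power and finitely many types of lossy links in known proportions, we obtain a single-letter formula (Theorem~\ref{thm:main}). The minimax price $V^*$ is $O(N)$ below a threshold $\lambda_0$. Strictly between $\lambda_0$ and the stability limit,
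\[
\ln\ln V^*=NR(\lambda)+O(\ln N).
\]
Here $R(\lambda)$ is the least mutual information between the type of an SU and its power level, subject to the constraints of the linear program of \cite{CMGKT}. One policy attains this exponent for all such arrival rates and type profiles.

\item We identify which assumptions produce this price. With overheard PU acknowledgements it falls to $O(N^3)$. With sensing only, but under the long-run power constraint of \cite{CMGKT}, its worst case at fixed slack lies between $e^{\Omega(N)}$ and $e^{O(N\ln N)}$. If the lossy links are redrawn independently from frame to frame, then no sensing-only policy supports an arrival rate above the best mean success probability, however long the frames are.
\end{enumerate}

Trying a list of controllers for increasing durations is a classical device in adaptive control \cite{Martensson}, and an exponential start-up cost is known to be unavoidable for unknown linear systems \cite{CH}. Growing time-outs on busy periods appear in \cite{SSM}. The link between guessing and rate-distortion theory is due to Arikan and Merhav \cite{AM}. We use these ideas, together with the flow balance on which \cite{CMGKT} rests. What we add is that sensing-only control reduces to guessing in both directions, with every guess multiplying the backlog.

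Section~\ref{sec:model} gives the model and Section~\ref{sec:char} the main results. Section~\ref{sec:ext} varies the assumptions, Section~\ref{sec:num} evaluates an example, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{System Model}\label{sec:model}

\subsection{System Model Parameters}

We use the model of \cite{CMGKT} with Bernoulli arrivals. There are $N$ backlogged SUs. SU $s$ has power levels $0<P_s(1)<\dots<P_s(I_s)$ and power budget $\hat P_s>0$. Let $\mathcal A$ be the set of pairs $(s,i)$ with $1\le i\le I_s$, and let $K=|\mathcal A|$.

Slots are numbered $t=0,1,\dots$, and slot $t$ is \emph{busy} if the PU backlog $Q(t)$ is positive. In a busy slot the PU transmits. It succeeds with probability $r_p(0)=r_0$ if nobody helps, and with probability $r_p(a)=r_0+g_a$ if pair $a\in\mathcal A$ cooperates. The gain $g_{s,i}\ge0$ is nondecreasing in $i$. Let $a(t)\in\mathcal A\cup\{0\}$ be the cooperation decision, with $a(t)=0$ in idle slots. Then $Q(0)=0$ and
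\[
Q(t+1)=Q(t)-D(t)+A(t),\qquad D(t)=\mathbf 1\{Q(t)>0,\ U(t)<r_p(a(t))\}.
\]
The $A(t)$ are Bernoulli with mean $\lambda\in(0,1)$, the $U(t)$ are uniform on $[0,1]$, and all are independent. In an idle slot, SU $s$ may send its own packet at level $i$, with success probability $r_s(i)$.

We call $\theta=(\lambda,r_p)$ the \emph{instance}. It is unknown to the SUs. They know their own parameters $P_s(i)$, $\hat P_s$ and $r_s(i)$.

\subsection{Available Controls}

In each slot the SUs sense the channel without error and then select at most one pair. That pair cooperates if the slot is busy and sends its own data if the slot is idle. A policy is \emph{sensing-only} if its decision in slot $t$ is a function of the sensing outcomes in slots $0,\dots,t$ and of an independent random seed.

Let $p_s(t)$ be the power spent by $s$ in slot $t$. The \emph{long-run constraint} of \cite{CMGKT} is
\begin{equation}\label{eq:long}
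\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\E p_s(\tau)\le\hat P_s\quad\text{for all }s.
\end{equation}
It does not restrict any finite initial period, so it allows unlimited borrowing during learning. The \emph{battery constraint} with initial charge $B\ge0$ is
\begin{equation}\label{eq:batt}
\sum_{\tau<t}p_s(\tau)\le\hat P_st+B\quad\text{for all }s,t,
\end{equation}
for every seed and every sequence of observations. It describes SUs that receive energy at rate $\hat P_s$ and store it, and it implies \eqref{eq:long}.

\subsection{Performance Objective and Price of Learning}

For $x\in\mathbb R_+^{\mathcal A}$ write $|x|=\sum_ax_a$ and $E_s(x)=\sum_iP_s(i)x_{s,i}$. Define
\[
\Delta=\{x\ge0:|x|\le1\},\qquad X=\{x\in\Delta:E_s(x)\le\hat P_s\text{ for all }s\},\qquad \rho(x)=r_0+g\cdot x.
\]
Thus $\rho(x)$ is the service rate of a busy PU when pair $a$ cooperates in a fraction $x_a$ of the slots. We write $\rho_\theta$ when the instance needs to be shown. Let $\kappa=\max\{1,\max_{s,i}P_s(i)/\hat P_s\}$. The points $z_0=0$ and $z_a=e_a/\kappa$, where $e_a$ is a unit vector, lie in $X$.

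Let $f$ be a continuous concave utility on $[0,1]^N$. If pair $a$ sends its own data in a fraction $y_a$ of the slots, the utility is $F(y)=f\big((\sum_ir_s(i)y_{s,i})_s\big)$. By Corollary~2 of \cite{CMGKT}, the stability region for a known instance is $[0,\hat\lambda]$, where $\hat\lambda=\max_{x\in X}\rho(x)$. By Section~III-B and Theorem~4 of \cite{CMGKT}, for $\lambda<\hat\lambda$ the best utility under \eqref{eq:long} and PU stability, with or without knowledge of $Q(t)$, is
\begin{equation}\label{eq:opt}
f^*=\max\{F(y):x,y\ge0,\ x+y\in X,\ \rho(x)-r_0|y|\ge\lambda\}.
\end{equation}
Let $Y_a(t)$ count the own-data transmissions of pair $a$ before slot $t$. A policy \emph{attains the optimum} if $F(Y(t)/t)\to f^*$ almost surely.

The \emph{price} of a policy on an instance is $V=\sup_t\E Q(t)$. For a class $\cC$ of instances, $V^*(\cC)$ is the infimum, over sensing-only policies satisfying \eqref{eq:batt}, of the largest price on $\cC$. The policy may be designed for $\cC$ and need not deliver any SU data.

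\section{Characterization of the Price of Learning}\label{sec:char}

We first construct a policy and bound its price. We then bound the price of all policies from below, and finally evaluate both bounds for large networks.

\subsection{A Policy That Needs No Primary Parameters}

Fractional decisions are realized by a \emph{credit rule}, in the manner of deficit round robin \cite{DRR}. The SUs keep a vector $c\in\mathbb R_+^{\mathcal A}$, initially zero. In each busy slot the policy names a \emph{target} $x\in\Delta$ and deposits it, that is, adds it to $c$. If some $c_a\ge1$, one such pair cooperates and $c_a$ is reduced by one. Otherwise nobody cooperates.

Fix a list $v_1,v_2,\dots$ of points of $\Delta$. A finite list is repeated periodically. The \emph{list policy} runs in stages $j=1,2,\dots$. Stage $j$ has parameters
\[
n=n_j=(2K+2)\,j!,\qquad \zeta=n^{-1/2},
\]
and a \emph{candidate} $v$. If stage $j-1$ was completed, $v$ maximizes over $X$ the function $\hat u$ found in that stage. Otherwise, and for $j=1$, we take $v=v_k$ with $k=j+1-2^{\lfloor\log_2j\rfloor}$. The stage has three steps, and SU data are sent only in the third.

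\begin{enumerate}
\item \emph{Clearing.} Use target $v$ until an idle slot is sensed. That slot begins Step~2. If $n^6$ busy slots pass first, abandon the stage.

\item \emph{Probing.} For each $a\in\mathcal A\cup\{0\}$ in turn, run one block with target
\[
x^a=(1-1/j)v+z_a/(2j).
\]
A block begins with an idle slot and ends just before the first idle slot that is at least $n^5$ slots later. If a block reaches $2n^5$ slots, or ends without a busy slot, abandon the stage. Otherwise let $\hat u$ be the unique affine function such that each $\hat u(x^a)$ equals the length of block $a$ divided by its number of busy slots.

\item \emph{Serving.} Maximize $F(y)$ subject to
\begin{equation}\label{eq:plan}
x,y\ge0,\qquad x+y\in X,\qquad \hat u(x)-\hat u(0)|y|\ge1+2\zeta.
\end{equation}
Abandon the stage if this is infeasible. Keep $y$, and replace $x$ by a maximizer of $\hat u(x)$ subject to $x\ge0$ and $x+y\in X$. The constraints force $|y|<1$, so $\bar x=x/(1-|y|)$ lies in $\Delta$. Use target $\bar x$ for $n^6$ slots, after which the stage is \emph{completed}.

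In every slot of this step, also deposit $y$ in a second credit vector $c'$, which starts the step at zero. In an idle slot, if some $c'_a\ge1$, one such pair sends its own data and $c'_a$ is reduced by one.
\end{enumerate}

Step~3 has a \emph{guard}. Suppose that the deposits of a slot would raise $E_s$ of the total deposits of the stage above $\hat P_s$ times the number of its slots so far, the current one included, for some $s$. Then the deposits of that slot are replaced by zero.

The function $\hat u$ estimates $\rho/\lambda$. This ratio is all that \eqref{eq:opt} depends on.

\begin{thm}\label{thm:list}
Suppose that $\hat\lambda\ge\lambda+\epsilon$ and $\rho(v_J)\ge\lambda+\epsilon$ for some $\epsilon>0$ and some index $J$. Then the list policy attains the optimum, satisfies \eqref{eq:long}, and has
\[
\ln V\le Cm\ln m,\qquad m=J+1/\epsilon+\ln(K\kappa/\lambda),
\]
where $C$ is an absolute constant. If the list lies in $X$, the policy also satisfies \eqref{eq:batt} with $B=0$.
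\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:list}.
\end{IEEEproof}

The policy uses neither $\epsilon$ nor $J$. Since $\rho$ is maximized over $X$ at a vertex, listing the vertices gives an online version of the policies of \cite{CMGKT}.

\begin{cor}\label{cor:univ}
There is a sensing-only policy satisfying \eqref{eq:batt} with $B=0$ that, on every instance with $\lambda<\hat\lambda$, attains the optimum and has $\sup_t\E Q(t)<\infty$.
\end{cor}

\subsection{Bounds for a General Class of Instances}

Let $\cC$ be a finite class with a common $\lambda$. For real $\delta$, let $\cN(\delta)$ be the least size of a subset of $X$ that contains, for each $\theta\in\cC$, a point with $\rho_\theta(x)\ge\lambda+\delta$.

\begin{thm}\label{thm:cover}
Suppose that every instance in $\cC$ has $\hat\lambda\ge\lambda+\epsilon$, where $\epsilon>0$, and has all PU success probabilities at most $r_{\max}<1$. For $0<\eta\le1$ put $h=\lceil\max\{8/\eta^2,\,B/(\eta\min_s\hat P_s)\}\rceil$. Then
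\[
\frac\eta2\big(\cN(-3\eta)-1\big)-\ln|\cC|-h\ln\frac1{\lambda(1-r_{\max})}\ \le\ \ln V^*(\cC)\ \le\ Cm\ln m,
\]
where $m=\cN(\epsilon)+1/\epsilon+\ln(K\kappa/\lambda)$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:cover}.
\end{IEEEproof}

The reason for the lower bound is as follows. During a long busy period the observations do not change, so the policy runs open loop. The period can end only when the running average of all its decisions serves the PU at a rate close to $\lambda$. This average moves by only $O(\eta)$ while the elapsed time grows by a factor $1+\eta$. Hence $T$ slots test only $O(\eta^{-1}\ln T)$ essentially different plans.

\subsection{The Exponent for Large Networks}\label{sec:large}

Let all SUs have the same levels $P(1)<\dots<P(d)$ and the budget $\hat P_s=p/N$. Each SU has a type $\theta_s$ in a finite set $\cT$, and $g_{s,i}=g(\theta_s,i)$, where $r_0+g(u,i)<1$ for all $u,i$. Fix a distribution $\pi$ on $\cT$ with rational entries. For $N$ such that $N\pi$ is integral, let $\cC_N$ consist of all assignments in which $N\pi(u)$ SUs have type $u$. The quantities $\lambda,r_0,g,\pi,p$ and $P(\cdot)$ stay fixed as $N$ grows, and constants in $O(\cdot)$ may depend on them. A policy designed for $\cC_N$ knows everything except which SU has which type.

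Put $w_i=p/P(i)$, $w_0=0$ and $g(u,0)=0$. An SU that spends its whole budget at level $i$ is active in a fraction $w_i/N$ of the slots. For a random type $\Theta\sim\pi$ and a random level $L\in\{0,\dots,d\}$, define, in nats,
\begin{equation}\label{eq:R}
R(\lambda)=\min\big\{I(\Theta;L):\ \E w_L\le1,\ \ r_0+\E[w_Lg(\Theta,L)]\ge\lambda\big\}.
\end{equation}
The minimum is over the conditional law of $L$ given $\Theta$. All instances in $\cC_N$ have the same $\hat\lambda$, and Appendix~\ref{app:main} shows that \eqref{eq:R} is feasible exactly for $\lambda\le\hat\lambda$. Let $\lambda_0$ be the largest $\lambda$ for which it is feasible with $L$ independent of $\Theta$. Then $R(\lambda)>0$ exactly when $\lambda>\lambda_0$.

\begin{thm}\label{thm:main}
In this setting, let the initial charge $B$ be bounded by a polynomial in $N$.
\begin{enumerate}
\item If $\lambda<\lambda_0$, then $V^*(\cC_N)=O(N)$.
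\item If $\lambda_0<\lambda<\hat\lambda$, then
\begin{equation}\label{eq:main}
\ln\ln V^*(\cC_N)=NR(\lambda)+O(\ln N).
\end{equation}
The upper bound is achieved with $B=0$ by a list policy that also attains the optimum. Its list depends only on $N$, $p$ and $P(\cdot)$.
\item Let $\lambda_0<\lambda<\hat\lambda$ and $B=0$, and draw the instance uniformly from $\cC_N$. Under any sensing-only policy satisfying \eqref{eq:batt}, with probability $1-O(1/N)$, every slot $t$ with
\[
NP(1)/p\le t\le\exp\exp\big(NR(\lambda)-O(N^{2/3})\big)
\]
is busy.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Part~3 shows that, with initially empty batteries, the double exponential describes typical behavior and is not caused by a rare event. It also affects the SUs, which deliver no data during that whole interval.

\section{Extensions to the Basic Model}\label{sec:ext}

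The results of this section are proved in Appendix~\ref{app:ext}.

\subsection{Long-Run Power Constraints}

Under \eqref{eq:long}, an SU may exceed its budget for any finite time. The SUs can then be tested one at a time, and one exponential disappears.

\begin{prop}\label{prop:long}
Impose only \eqref{eq:long}. Fix $\lambda$ and $\epsilon>0$, and let $K$ and $\kappa$ be polynomially bounded in $N$. One sensing-only policy attains the optimum with $\ln V=O(N\ln N)$ on every instance with $\hat\lambda\ge\lambda+\epsilon$. Conversely, there is a class of $N$ instances with $K=N$, $\kappa=1$, $\lambda=0.7$ and $\hat\lambda=0.8$ on which every sensing-only policy has worst-case price $e^{\Omega(N)}$.
\end{prop}

\subsection{Additional Feedback}

\begin{prop}\label{prop:feed}
Assume the setting of Theorem~\ref{thm:main} with $\lambda_0<\lambda<\hat\lambda$, and enlarge the class of policies in one of the following ways.
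\begin{enumerate}
\item If the SUs overhear $D(t)$ after each slot, then $V^*(\cC_N)=O(N^3)$.
\item If they observe $\min\{Q(t),q_N\}$, where $q_N\ge1$ is polynomially bounded, then \eqref{eq:main} still holds.
\item Fix $0\le R'<R(\lambda)$. If before slot $0$ the SUs are told an optimally chosen function of the instance with at most $e^{NR'}$ values, then $\ln\ln V^*(\cC_N)=N(R(\lambda)-R')+O(\ln N)$.
\end{enumerate}
\end{prop}

Thus $R(\lambda)$ nats of prior information per SU are needed to remove the double exponential.

\subsection{Time-Varying Links}

When parameters change, it is natural to repeat the learning. With sensing alone this fails, even for arbitrarily slow changes.

\begin{prop}\label{prop:fade}
Let $r_p$ be redrawn independently every $T_f$ slots from a fixed distribution under which all success probabilities are at most $r_{\max}<1$. If $\lambda>\max_a\E r_p(a)$, then $\liminf_t\E Q(t)/t>0$ for every finite $T_f$ and every sensing-only policy, whatever power it uses.
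\end{prop}

\section{Numerical Example}\label{sec:num}

Let there be one power level, with $w_1=2$, and let $r_0=0.4$. Half of the SUs, those with $\Theta=1$, raise the success probability to $0.8$. The others have $\Theta=0$ and give no gain. Then $\lambda_0=0.6$ and $\hat\lambda=0.8$.

For $\lambda$ between these values put $\phi=(\lambda-0.4)/0.4$. The constraints in \eqref{eq:R} read $\Pr\{L=1\}\le1/2$ and $\Pr\{L=\Theta=1\}\ge\phi/2$, so $\Pr\{L\ne\Theta\}\le1-\phi$. Fano's inequality, which a binary symmetric channel meets with equality, gives
\[
R(\lambda)=\ln2+\phi\ln\phi+(1-\phi)\ln(1-\phi).
\]
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\lambda$ & 0.62 & 0.65 & 0.70 & 0.75 & 0.79\\
\hline
$R(\lambda)$ & 0.005 & 0.032 & 0.131 & 0.316 & 0.576\\
\hline
\end{tabular}
\end{center}
Cooperation moves the stability limit from $0.4$ to $0.8$. With sensing alone and battery constraints, the first half of this gain costs a backlog of $O(N)$ and the second half costs a doubly exponential one. If the types are reshuffled uniformly in every frame, the second half is lost altogether by Proposition~\ref{prop:fade}.

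\section{Conclusions}\label{sec:concl}

For one PU with Bernoulli arrivals, perfect busy/idle sensing suffices for optimal cooperation even when all primary parameters are unknown. The backlog that this requires is exponential in a covering number. For the large battery-constrained networks of Section~\ref{sec:large} it is doubly exponential above $\lambda_0$, with the rate-distortion exponent \eqref{eq:R}. In that range a practical system needs further information, and overheard acknowledgements are enough. The logarithmic gap in Proposition~\ref{prop:long} remains open, as does the construction of an optimal learning policy under sensing errors.

\appendices

\section{Proof of Theorem \ref{thm:list}}\label{app:list}

Define the martingale
\[
M(t)=\sum_{\tau<t}\big(A(\tau)-\lambda-D(\tau)+r_p(a(\tau))\mathbf 1\{Q(\tau)>0\}\big).
\]
Given the past, each increment $\xi$ lies in an interval of length $2$, so $\E[e^{\beta\xi}\mid\text{past}]\le e^{\beta^2/2}$ \cite{Hoeffding}. Let $x(\tau)$ be the target in a busy slot $\tau$.

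\begin{lem}\label{lem:credit}
Under the credit rule, for $t'\le t$,
\begin{equation}\label{eq:flow}
\Big|Q(t)-Q(t')-\lambda(t-t')+\sum_{\text{busy }\tau\in[t',t)}\rho(x(\tau))-\big(M(t)-M(t')\big)\Big|\le K.
\end{equation}
Fix $\gamma>0$, and suppose that all targets from a possibly random time $t_0$ on have $\rho\ge\lambda+\gamma$. Then $Q(t)\le Q(t_0)+1+K+Z(t)$ for $t\ge t_0$, where $Z(t)\ge0$ and $\E Z(t)\le2/\gamma^3$.
\end{lem}
\begin{IEEEproof}
In a busy slot either a unit is spent, and $|c|$ does not increase, or all credits end below one. Hence $|c|\le K$ between slots. The expression inside the absolute value in \eqref{eq:flow} equals $g\cdot c(t)-g\cdot c(t')$, and both terms lie in $[0,K]$.

Put $Z(t)=\max_{t'\le t}\{M(t)-M(t')-\gamma(t-t')\}$. Apply \eqref{eq:flow} with the least $t'\in[t_0,t]$ such that all slots in $[t',t)$ are busy. Since $Q(t')\le\max\{Q(t_0),1\}$, the bound on $Q(t)$ follows. Finally,
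\[
\Pr\{Z(t)>z\}\le\sum_{\ell\ge1}e^{-(z+\gamma\ell)^2/(2\ell)}\le2\gamma^{-2}e^{-\gamma z},
\]
and we integrate over $z\ge0$.
\end{IEEEproof}

Let $j_0=\lceil C_0m\rceil$ with $C_0$ a sufficiently large absolute constant. Since $\sqrt{j!}\ge100je^j$ for large $j$, every $j\ge j_0$ satisfies
\begin{equation}\label{eq:large}
j\ge J,\qquad j\ge16/\epsilon,\qquad \sqrt{n_j}\ge100j\kappa/(\lambda^2\epsilon).
\end{equation}
Stage $j$ lasts at most $3n_j^6$ slots, so it ends by time $4n_j^6$. Let $\mathcal E_j$ be the event that $|M(t)|\le n_j^4$ for all $t\le4n_j^6$. The maximal Azuma--Hoeffding inequality gives $\Pr\{\mathcal E_j^c\}\le2e^{-n_j^2/8}$. Hence the last index $\Lambda$ at which $\mathcal E_j$ fails, taken as $0$ if there is none, is almost surely finite.

Put $j_1=\max\{j_0,\Lambda+1\}$. In every stage $j\ge j_1$, \eqref{eq:flow} gives
\begin{equation}\label{eq:flow2}
\Big|Q(t)-Q(t')-\lambda(t-t')+\sum_{\text{busy }\tau\in[t',t)}\rho(x(\tau))\Big|\le3n^4.
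\end{equation}
Parts a)--c) below concern such a stage. Call a candidate \emph{good} if $\rho(v)\ge\lambda+3\epsilon/4$.

\emph{a) A good candidate passes Steps 1 and 2.} The stage starts with backlog at most $4n_{j-1}^6=4n^6/j^6$. If Step~1 had $n^6$ busy slots, the backlog would then be at most $4n^6/j^6-3\epsilon n^6/4+3n^4$, which is negative by \eqref{eq:large}.

In Step~2 we have $\rho(x^a)\ge\rho(v)-1/j\ge\lambda+\epsilon/2$. A busy run inside a block starts with backlog one, so by \eqref{eq:flow2} it lasts at most $8n^4/\epsilon<n^5$ slots. Every block therefore ends in time. It contains a busy slot, by \eqref{eq:flow2} and $\lambda n^5>3n^4$.

\emph{b) If Step 2 is passed, with any candidate, then $|\hat u-\rho/\lambda|\le\zeta$ on $\Delta$.} Let block $a$ have $\ell\ge n^5$ slots, of which $b$ are busy. The queue is empty at both ends, so $|\lambda\ell-b\rho(x^a)|\le3n^4$. Hence $b\ge\lambda n^5/2$ and
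\[
|\hat u(x^a)-\rho(x^a)/\lambda|\le\frac{6}{\lambda^2n}.
\]
Since $x^a-x^0=e_a/(2j\kappa)$, each partial derivative of the affine function $\hat u-\rho/\lambda$ is at most $24j\kappa/(\lambda^2n)$ in absolute value. Every point of $\Delta$ is within $\ell_1$ distance $2$ of $x^0$. The error on $\Delta$ is thus at most $54j\kappa/(\lambda^2n)\le\zeta$.

\emph{c) If Step 2 is passed, the stage is completed and the next candidate is good.} Let $x^*$ maximize $\rho$ on $X$, and let $(x^\circ,y^\circ)$ solve \eqref{eq:opt}. By b), $\hat u(x)-\hat u(0)|y|$ is within $2\zeta$ of $(\rho(x)-r_0|y|)/\lambda$. Put $\alpha=4\zeta/\epsilon\le1$. At the point $(1-\alpha)(x^\circ,y^\circ)+\alpha(x^*,0)$ the latter quantity is at least $1+4\zeta$, so this point satisfies \eqref{eq:plan}. Conversely, every point satisfying \eqref{eq:plan} is feasible in \eqref{eq:opt}. The chosen plan therefore has
\begin{equation}\label{eq:good}
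F((1-\alpha)y^\circ)\le F(y)\le f^*,\qquad \rho(\bar x)=\frac{\rho(x)-r_0|y|}{1-|y|}\ge\frac{\lambda}{1-|y|}.
\end{equation}
The next candidate lies in $X$ and has $\rho\ge\hat\lambda-2\zeta$, so it is good.

We also claim that $\rho(\bar x)\ge\lambda+\gamma$, where $\gamma=\lambda\epsilon/(4\kappa)$. If $|y|\ge\epsilon/(4\kappa)$, this follows from \eqref{eq:good}. Otherwise put $x'=(1-\kappa|y|)x^*$. Then $x'+y$ is a convex combination of $x^*$ and the $z_a$, so it lies in $X$. The second maximization in Step~3 gives
\[
\rho(\bar x)\ge\rho(x)\ge\rho(x')-2\zeta\ge\hat\lambda-\epsilon/4-2\zeta\ge\lambda+\gamma.
\]

\emph{d) From stage $3j_1$ on, all candidates are good and lie in $X$.} Let $2^k$ be the least power of two above $j_1$, and let $j=2^k+J-1$. Then $j_1<j<3j_1$ and $2^k\le j<2^{k+1}$. The candidate of stage $j$ is either $v_J$ or comes from the completed stage $j-1\ge j_1$. In both cases it is good. By a) and c), this stage and all later ones are completed, which proves the claim.

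\emph{e) From stage $3j_1$ on, the guard never acts.} Since $v\in X$, Step~1 deposits energy at most $\hat P_s$ per slot, and Step~2 at most $(1-1/(2j))\hat P_s$ per slot. Step~3 thus begins with an empty queue and a margin of at least $\hat P_sn^5/(2j)$.

Suppose that the guard has not acted in the first $\ell$ slots of Step~3, and that $b$ of them were busy. By \eqref{eq:flow2} and \eqref{eq:good}, $b\le(1-|y|)\ell+3n^4/\lambda$. Also $E_s(\bar x)\le\kappa\hat P_s$. The first $\ell+1$ slots therefore deposit at most
\[
(b+1)E_s(\bar x)+(\ell+1)E_s(y)\le(\ell+1)\hat P_s+4\kappa\hat P_sn^4/\lambda.
\]
By \eqref{eq:large} the last term is below the margin, and the claim follows by induction.

\emph{f) Backlog.} Stage $3j_1$ starts by time $T_*=4n_{3j_1}^6$, and all targets from then on have $\rho\ge\lambda+\gamma$. Since $Q(t)\le t$, Lemma~\ref{lem:credit} gives $V\le\E T_*+1+K+2/\gamma^3$. Moreover,
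\[
\E T_*\le4n_{3j_0}^6+\sum_{l\ge j_0}8n_{3l+3}^6e^{-n_l^2/8}.
\]
For $l$ above an absolute constant, $n_{3l+3}\le n_l^4$, so the sum is at most $\sum_{n\ge1}8n^{24}e^{-n^2/8}<\infty$. As $\ln n_{3j_0}=O(m\ln m)$ and $\ln(1/\gamma)=O(m)$, we get $\ln V\le Cm\ln m$.

\emph{g) Power.} Energy spent never exceeds energy deposited. In a stage with candidate in $X$, the energy deposited never exceeds $\hat P_s$ times the number of elapsed slots of the stage, whatever is sensed. This gives \eqref{eq:batt} with $B=0$ for lists in $X$. For other lists, d) bounds the total excess by $2\kappa\hat P_sT_*$. This has finite mean, so \eqref{eq:long} holds.

\emph{h) Utility.} Consider Step~3 of a stage $j\ge3j_1$. By \eqref{eq:flow2}, the backlog stays at most $1+3n^4\le4n^4$. By \eqref{eq:flow2} and \eqref{eq:good}, any $\ell$ consecutive slots of the step contain at least $|y|\ell-7n^4/\lambda$ idle slots. At the start of the step, and after an idle slot without a transmission, we have $|c'|\le K$. Every other idle slot spends one credit. Hence $|c'|\le K+7n^4/\lambda$ throughout.

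In the rest of the proof, constants may depend on the instance. The bound on the backlog and \eqref{eq:flow2} show that Steps~1 and 2 of each stage $j>3j_1$ take $O(n_j^5)$ slots. Let $t$ lie in such a stage $j$. Then $t\ge n_{j-1}^6$, while $\sum_{i\le j}n_i^5=o(n_{j-1}^6)$. So $Y(t)/t$ differs by $o(1)$ from the average of the plans $y$ of stages $3j_1,\dots,j$, weighted by the time each has been in use.

This average is feasible in \eqref{eq:opt}, and the weight of any fixed stage tends to zero. By \eqref{eq:good}, the utilities of the plans tend to $f^*$. Concavity and uniform continuity of $F$ on $\Delta$ now give $F(Y(t)/t)\to f^*$.

\section{Proof of Theorem \ref{thm:cover}}\label{app:cover}

The upper bound is Theorem~\ref{thm:list} for a list of $\cN(\epsilon)$ points. For the lower bound, draw $\theta$ from a distribution $\nu$ on $\cC$, independently of everything else. For an integer $J\ge1$ define
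\[
\psi=\inf_{x^1,\dots,x^J\in X}\nu\{\theta:\rho_\theta(x^k)<\lambda-3\eta\text{ for all }k\}.
\]

\begin{lem}\label{lem:conv}
Let $0<\eta\le1$ and let $h\ge\max\{8/\eta^2,B/(\eta\min_s\hat P_s)\}$ be an integer. Let $\mathcal B$ be the event that $Q(t)\ge\eta t/2$ whenever $h\le t<h(1+\eta)^J$. Every sensing-only policy satisfying \eqref{eq:batt} has the following properties.
\begin{enumerate}
\item If all PU success probabilities are at most $r_{\max}<1$, then $\Pr\{\mathcal B\}\ge\frac12[\lambda(1-r_{\max})]^h\psi$, and
\begin{equation}\label{eq:conv}
\max_{\theta\in\cC}\ln V\ge\frac{\eta J}2+\ln\psi-h\ln\frac1{\lambda(1-r_{\max})}.
\end{equation}
\item If $B=0$, $r_0$ is common to the class, and $h\hat P_s<P_s(1)$ for all $s$, then $\Pr\{\mathcal B\}\ge\psi-2e^{-\eta^2h/32}$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Let $\mathcal G$ be generated by the seed and by $A(\tau),U(\tau)$ for $\tau<h$. It is independent of $\theta$.

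In case~1, let $\mathcal H$ be the event that $A(\tau)=1$ and $U(\tau)\ge r_{\max}$ for all $\tau<h$. Its probability is $[\lambda(1-r_{\max})]^h$. In case~2, no SU can spend energy before slot $h$. There we let $\mathcal H$ be the event
\[
\sum_{\tau<h}\big(A(\tau)-\lambda-\mathbf 1\{U(\tau)<r_0\}+r_0\big)\ge-\eta h/4,
\]
whose probability is at least $1-e^{-\eta^2h/32}$. In both cases $\mathcal H\in\mathcal G$, and on $\mathcal H$ the first $h$ sensing outcomes are determined by $\mathcal G$. We condition on $\mathcal G$ and work on $\mathcal H$.

Extend these $h$ outcomes by ``busy'' forever, and call the result the \emph{reference sequence}. Let $a^*(\tau)$ be the cooperation decisions of the policy on it. Let $x_t\in\Delta$ be the vector of frequencies of the pairs among $a^*(0),\dots,a^*(t-1)$. These objects do not depend on $\theta$. By \eqref{eq:batt}, $x_t/(1+\eta)\in X$ for $t\ge h$.

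Put $t_k=\lceil h(1+\eta)^k\rceil$ for $0\le k<J$. With conditional probability at least $\psi$, the instance satisfies $\rho_\theta(x_{t_k}/(1+\eta))<\lambda-3\eta$ for all $k$. Fix such a $\theta$. Then $\rho_\theta(x_{t_k})<\lambda-2\eta$. Each integer $t\in[h,h(1+\eta)^J)$ lies in $[t_k,(1+\eta)t_k]$ for some $k$, so
\[
t\rho_\theta(x_t)\le t_k\rho_\theta(x_{t_k})+(t-t_k)\le t(\lambda-\eta).
\]
Define $W$ and $M^*$ by
\[
W(t)=\sum_{\tau<t}\big(A(\tau)-\mathbf 1\{U(\tau)<r_p(a^*(\tau))\}\big)=t(\lambda-\rho_\theta(x_t))+M^*(t).
\]
On $\mathcal H$ we have $M^*(h)\ge-\eta h/4$ in both cases. Given $\mathcal G$ and $\theta$, the later increments of $M^*$ are independent, centered and of range at most $2$. Thus
\[
\exp\big(-\tfrac\eta2(M^*(t)-M^*(h))-\tfrac{\eta^2}8(t-h)\big),\qquad t\ge h,
\]
is a supermartingale. By the maximal inequality, $M^*(t)-M^*(h)\ge-\eta t/4$ for all $t\ge h$, except with probability at most $e^{-\eta^2h/8}\le1/2$. Outside this exception, $W(t)\ge\eta t/2$ on $[h,h(1+\eta)^J)$.

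If the true outcomes agree with the reference sequence before such a slot $t$, then so do the decisions, and $Q(t)\ge W(t)>0$. Slot $t$ is then busy and agrees too. By induction $\mathcal B$ holds, which proves both probability bounds.

Finally, the largest integer $T<h(1+\eta)^J$ has $T\ge h$ and $\eta T/2\ge2(1+\eta)^J\ge2e^{\eta J/2}$. Since $\E Q(T)\ge\Pr\{\mathcal B\}\,\eta T/2$, we obtain \eqref{eq:conv}.
\end{IEEEproof}

If $\cN(-3\eta)\ge2$, take $\nu$ uniform and $J=\cN(-3\eta)-1$. Any $J$ points miss some instance, so $\psi\ge1/|\cC|$, and \eqref{eq:conv} is the required bound. If $\cN(-3\eta)=1$, it follows from $V\ge\E Q(1)=\lambda$.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Write $\ent$ for entropy. We use the standard estimate \cite[Thm.~11.1.3]{CT}: on an alphabet of size $k$, the number of words of length $\ell$ with a given attainable empirical distribution $\pi'$ lies between $(\ell+1)^{-k}e^{\ell\ent(\pi')}$ and $e^{\ell\ent(\pi')}$.

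\begin{lem}\label{lem:count}
Let $x\in X$, and suppose that $G=\{\theta\in\cC_N:\rho_\theta(x)\ge\lambda'\}$ is nonempty. Then \eqref{eq:R} is feasible at $\lambda'$, and $|G|/|\cC_N|\le(N+1)^{|\cT|}e^{-NR(\lambda')}$.
\end{lem}
\begin{IEEEproof}
Draw $\theta$ uniformly from $G$ and, independently, an SU $\sigma$ uniformly. Then $\Theta=\theta_\sigma$ has law $\pi$. Given $\sigma=s$, and independently of $\theta$, let $L=i$ with probability $Nx_{s,i}/w_i$ for $i\ge1$, and let $L=0$ otherwise. These probabilities sum to $NE_s(x)/p\le1$. We have $\E w_L=|x|\le1$ and $r_0+\E[w_Lg(\Theta,L)]=\E\rho_\theta(x)\ge\lambda'$. Hence $I(\Theta;L)\ge R(\lambda')$. Since $\Theta$ and $L$ are independent given $\sigma$,
\[
\ln|G|\le\sum_s\ent(\theta_s)=N\ent(\Theta\mid\sigma)\le N\ent(\Theta\mid L)\le N\big(\ent(\pi)-R(\lambda')\big).
\]
Dividing by the lower estimate of $|\cC_N|$ finishes the proof.
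\end{IEEEproof}

Conversely, let a conditional law be feasible in \eqref{eq:R} at $\lambda'$. For each $\theta\in\cC_N$, the point
\begin{equation}\label{eq:alloc}
x_{s,i}=w_i\Pr\{L=i\mid\Theta=\theta_s\}/N
\end{equation}
lies in $X$ and has $\rho_\theta(x)\ge\lambda'$. So \eqref{eq:R} is feasible exactly up to $\hat\lambda$. Mutual information is convex in the conditional law, and the constraints are linear. Therefore $R$ is convex, and Lipschitz near each point of $(0,\hat\lambda)$.

\emph{Part 1.} Apply \eqref{eq:alloc} to an independent $L$ that attains $\lambda_0$. The resulting $x$ does not depend on $\theta$. Use it as a constant target and send no SU data. Lemma~\ref{lem:credit} gives $V\le1+dN+2(\lambda_0-\lambda)^{-3}$.

\emph{Lower bound in Part 2.} Let $\nu$ be uniform and put $q=(N+1)^{|\cT|}e^{-NR(\lambda-3\eta)}$. Lemma~\ref{lem:count} and a union bound give $\psi\ge1-Jq$. Take $\eta=1/N$ and $J=\lfloor1/(2q)\rfloor=e^{NR(\lambda)-O(\ln N)}$. Then $\psi\ge1/2$, and $h$ can be chosen polynomial in $N$. By \eqref{eq:conv}, $\ln V^*(\cC_N)\ge J/(2N)-N^{O(1)}$. As $R(\lambda)>0$, this is the lower bound in \eqref{eq:main}.

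\emph{Part 3.} Take instead $\eta=N^{-1/3}$, $h=\lceil NP(1)/p\rceil-1$ and $J=\lfloor1/(Nq)\rfloor$. Then $\psi\ge1-1/N$, and $\eta^2h$ is of order $N^{1/3}$. For large $N$, case~2 of Lemma~\ref{lem:conv} applies, and
\[
h(1+\eta)^J\ge e^{\eta J/2}=\exp\exp\big(NR(\lambda)-O(N^{2/3})\big).
\]

\emph{Upper bound in Part 2.} Let $\Omega$ be the set of words $\omega\in\{0,\dots,d\}^N$ with $\sum_sw_{\omega_s}\le N$. Each word defines a point $x^\omega\in X$ by $x^\omega_{s,i}=(w_i/N)\mathbf 1\{\omega_s=i\}$. Define a law $\mu$ on $\Omega$ in two steps. First choose uniformly among the at most $(N+1)^d$ empirical distributions that occur in $\Omega$. Then choose a word with that distribution uniformly.

We build the list by the random sampling argument for $\epsilon$-nets \cite{HW}. Half-spaces in $\mathbb R^K$ have VC dimension $K+1$. By Sauer's lemma \cite{Sauer}, they cut out at most $\Gamma=(|\Omega|+1)^{K+1}$ subsets of the points $x^\omega$, and $\ln\Gamma=O(N^2)$. Draw an i.i.d.\ sequence from $\mu$. It misses a nonempty such subset $G$ in its first $\lceil\ln(2\Gamma)/\mu(G)\rceil$ terms with probability at most $1/(2\Gamma)$. Hence some fixed sequence meets every nonempty $G$ within that many terms. Our list alternates this sequence with the vertices of $X$, so Corollary~\ref{cor:univ} also holds for it. It depends only on $N$, $p$ and $P(\cdot)$.

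Fix $\theta\in\cC_N$ and let $G_\theta=\{\omega\in\Omega:\rho_\theta(x^\omega)\ge\lambda+1/N\}$. Put $\beta=1+|\cT|\sum_iw_i$. For large $N$, take a joint law of $(\Theta,L)$ that attains $R(\lambda+\beta/N)$. Round its entries with $L\ge1$ down to multiples of $1/N$, and move the remainder of each type to $L=0$. The marginal $\pi$ is preserved, $\E w_L$ does not increase, and the service rate stays at least $\lambda+1/N$. Each entry moves by $O(1/N)$, so the rounded law has $I(\Theta;L)\le R(\lambda)+O(N^{-1}\ln N)$.

Every word whose joint empirical distribution with $\theta$ is the rounded law belongs to $G_\theta$. Counting within each type, there are at least $N^{-O(1)}e^{N\ent(L\mid\Theta)}$ such words. They share one empirical distribution, which at most $e^{N\ent(L)}$ words have. Thus $\mu(G_\theta)\ge N^{-O(1)}e^{-NR(\lambda)}$, and the list meets $G_\theta$ at an index $J\le N^{O(1)}e^{NR(\lambda)}$. Theorem~\ref{thm:list}, with $\epsilon=1/N$, $K=dN$ and $\kappa=O(N)$, shows that the policy attains the optimum and has $\ln\ln V\le NR(\lambda)+O(\ln N)$.

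\section{Proofs of Propositions \ref{prop:long}--\ref{prop:fade}}\label{app:ext}

\emph{Proposition~\ref{prop:long}.} List the $N$ unit vectors $e_{(s,I_s)}\in\Delta$. One of them has $\rho\ge\hat\lambda$, so Theorem~\ref{thm:list} applies with $J\le N$.

For the converse, give each SU one level and the budget $\hat P_s=P_s(1)$. Every policy then satisfies \eqref{eq:batt} with $B=0$. Let $r_0=0.4$ and $\lambda=0.7$. In instance $s$, SU $s$ has gain $0.4$ and the others have gain zero. With $\eta=0.02$, the inequality $\rho(x)\ge\lambda-3\eta$ for instance $s$ requires $x_{s,1}\ge0.6$. Hence $\cN(-3\eta)=N$, and Theorem~\ref{thm:cover} gives $\ln V^*\ge N/100-O(\ln N)$.

\emph{Proposition~\ref{prop:feed}, Part 1.} Put $\epsilon=\hat\lambda-\lambda$. Let $\hat g_a$ be the observed success frequency of pair $a$ minus $r_0$, or zero before its first use. Let $\hat v$ maximize $\hat g\cdot x$ over $X$. In each busy slot use the target
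\[
(1-\epsilon/4)\hat v+\frac{\epsilon}{4K}\sum_{a\in\mathcal A}z_a\in X,
\]
and send no SU data. After $b$ busy slots, each pair has been used at least $\epsilon b/(4K\kappa)-K$ times.

The outcomes of successive uses of a pair are i.i.d. Let $k_0$ be the largest sample size at which the frequency of some pair errs by more than $\epsilon/8$, or zero if there is none. Then $\E k_0\le K\sum_k2ke^{-k\epsilon^2/32}=O(K)$. After $b_0=\lceil4K\kappa(k_0+K+1)/\epsilon\rceil$ busy slots, $\rho(\hat v)\ge\hat\lambda-\epsilon/4$, so all targets have $\rho\ge\lambda+\epsilon/2$. Until then $Q\le b_0+1$. Lemma~\ref{lem:credit} gives $V=O(K^2\kappa)=O(N^3)$.

\emph{Part 2.} The upper bound is unchanged. In case~1 of Lemma~\ref{lem:conv}, require also $h\ge2q_N/\eta$, which keeps $h$ polynomial. On $\mathcal H$ we have $Q(t)=t$ for $t\le h$. Take $\min\{t,q_N\}$ as the reference observation in slot $t$. Since $W(t)\ge\eta t/2\ge q_N$ in the induction, the proof goes through as before.

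\emph{Part 3.} Some value of the message is shared by at least a fraction $e^{-NR'}$ of $\cC_N$. Let $\nu$ be uniform on these instances. The lower bound of Appendix~\ref{app:main} then holds with $qe^{NR'}$ in place of $q$. For the upper bound, split the first $N^{O(1)}e^{NR(\lambda)}$ entries of the list into $\lfloor e^{NR'}\rfloor$ sublists of nearly equal length. The message names a sublist that meets $G_\theta$, and the SUs run the list policy on it.

\emph{Proposition~\ref{prop:fade}.} Put $2\delta=\lambda-\max_a\E r_p(a)$. Take as reference sequence one idle slot followed by busy slots, and define $a^*$ and $W$ as in Lemma~\ref{lem:conv}, with the $r_p$ of the current frame. The decisions $a^*$ depend only on the seed.

Condition on the seed and on the event, of positive probability, that $A(\tau)=1$ and $U(\tau)\ge r_{\max}$ throughout the first $k$ frames. The increments of $W$ over later frames are independent, bounded by $T_f$ in absolute value, and have means at least $2\delta T_f$. By Hoeffding's inequality, $W(lT_f)<\delta lT_f$ has conditional probability at most $e^{-\delta^2l/2}$ for each $l\ge k$.

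Choose $k>1/\delta$ so large that these probabilities sum to at most $1/2$. With positive probability we then have $W(t)\ge(\delta\lfloor t/T_f\rfloor-1)T_f>0$ for all $t\ge kT_f$. The induction in Lemma~\ref{lem:conv} gives $Q(t)\ge W(t)$ on this event, and the claim follows.

\end{document}
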